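# Efficiency Bounds For Distributional Regression: The Fitted Mean Beats Isotonic Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Isotonic distributional regression runs one isotonic regression for each threshold of the response. We ask how the mean of the fitted distribution compares with isotonic least squares applied to the responses themselves. In every stochastically increasing model with finite second moments, both risks converge after multiplication by $n^{2/3}$, and the limit for the distributional fit is never the larger one. In location models it is at most $(\pi^2/4-2)^{1/3}<0.777$ times the least squares limit, whatever the error law. This includes Gaussian errors, for which least squares is the maximum likelihood estimator. Under infinite variance the worst-case gain is polynomial, and the fitted mean keeps the cube-root rate with any moment of order above $3/2$. The pointwise comparison extends to the fused lasso.

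## 1 Introduction

A regression method can estimate a mean in two ways. It can be applied to the responses $y_1,\ldots,y_n$. Or it can be applied to the indicators $1_{\{y_i>t\}}$ for every $t$, after which the fits are integrated over $t$. For a linear smoother that preserves constants, the two answers are identical.

Madrid Padilla, Madrid Padilla and Chatterjee [15] study nonlinear thresholdwise estimators, obtained by projecting or penalizing the vector of indicators. For isotonic regression and trend filtering, they show that the whole distribution is estimated at the rate known for the mean. With these methods the two estimates of the mean differ, and the rates do not say which is better.

One might expect the direct route to win, since it is designed for the mean and maximizes the Gaussian likelihood. We prove that the opposite holds at the cube-root scale. Each threshold pools the observations into its own blocks, and the resulting errors partly cancel on integration.

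### 1.1 Summary of Results

**Exact Asymptotics Without Smoothness:** We derive the limit law and the limiting risk of the fitted mean, assuming only stochastic monotonicity and second moments. We also find the exact constant in the $n^{-2/3}$ bound of [15] for the continuous ranked probability score (CRPS), with a first moment in place of compact support.

**A Universal Efficiency Inequality:** The limiting risk of the fitted mean never exceeds that of least squares. The inequality is strict wherever the regression function has positive derivative and the response takes more than two values. In location models the reduction exceeds 22%.

**Heavy Tails:** With $q\in(1,2)$ moments, the fitted mean attains the minimax rate in absolute error without tuning, up to a logarithm when $q=3/2$. Least squares is polynomially slower for every such $q$.

**Trend Filtering:** The same pointwise limits hold for the fused lasso on any interval where the model is stochastically monotone.

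### 1.2 Other Related Work

Isotonic distributional regression was developed in [11, 17]. The closest results we know are the convergence rates in [15, 17] and the limit law at a single quantile level in [1]. Recent work gives rates under censoring [4], for general responses [19] and for general scoring rules [14]. We know of no earlier efficiency comparison between the fitted mean and least squares. For neural networks, [12] reports empirically that distributional losses can improve mean prediction.

The least squares side of our comparison is classical under regularity conditions [5, 8, 10, 20]. We use its standard tools, namely the min–max formula, martingale inequalities and the switch relation. Risk bounds for least squares with fewer than two moments appear in [3].

Banerjee, Durot and Sen [2] showed that averaging isotonic fits over disjoint subsamples lowers the limiting variance, while the worst-case risk deteriorates as the number of subsamples grows. Our fits share one sample and have different slopes and variances, so it is not evident that averaging them helps. We control their dependence by Gebelein's inequality [9].

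The form of our result recalls the Chernoff–Savage theorem [7] and composite quantile regression [21]. Those procedures do not improve on least squares under Gaussian errors.

## 2 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. The symbol $\Rightarrow_2$ denotes convergence in distribution together with convergence of second moments, which is convergence in the quadratic Wasserstein distance. Constants $C$ may change between lines. For distribution functions, $\mathrm{CRPS}(F,G)=\int(F-G)^2$.

Let $\Pi$ be the projection onto $K=\{\theta\in\mathbb R^n:\theta_1\le\cdots\le\theta_n\}$, and let $\bar z_{j:k}$ be the average of $z_j,\ldots,z_k$. Then $\Pi$ preserves the sum of the coordinates, and

$$(\Pi z)_i=\min_{k\ge i}\max_{j\le i}\bar z_{j:k}=\max_{j\le i}\min_{k\ge i}\bar z_{j:k}.\tag{1}$$

For a path $f$ and $b>0$, let $\mathcal S(f,b)$ be the left derivative at zero of the greatest convex minorant of $u\mapsto f(u)+bu^2/2$. Put $\mathcal S(f,0)=0$.

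Let $B$ be a standard two-sided Brownian motion. The minimizer $\mathbb Z$ of $B(u)+u^2$ is almost surely unique and has a symmetric density with all moments finite. Moreover, $\mathcal S(\sqrt vB,b)$ has the law of $(4vb)^{1/3}\mathbb Z$; see [10]. With $\gamma=4^{2/3}\,\mathbb E\mathbb Z^2$, this gives

$$\mathbb E\,\mathcal S(\sqrt vB,b)=0,\qquad \mathbb E\,\mathcal S(\sqrt vB,b)^2=\gamma(vb)^{2/3}.\tag{2}$$

### 2.1 Outline

Section 3.1 gives the limit theory and Section 3.2 the efficiency inequality. Sections 3.3 and 3.4 treat heavy tails and the fused lasso. Section 4 concludes, and the Appendix contains the proofs.

## 3 Theory

### 3.1 General Result for the Fitted Mean

Let $(P_x)_{x\in[0,1]}$ be probability laws on $\mathbb R$ with distribution functions $F_x$, means $m(x)$ and variances $\sigma^2(x)$. We observe independent $y_i\sim P_{i/n}$ for $i=1,\ldots,n$.

**Assumption 1.** For every $t$, the function $x\mapsto S(x,t):=1-F_x(t)$ is nondecreasing.

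Let $z(t)=(1_{\{y_i>t\}})_{i\le n}$ and $\widehat F_i(t)=1-(\Pi z(t))_i$. Up to reversing the indices, this is the isotonic estimator of [15]. By (1), each $\widehat F_i$ is a distribution function supported on the observations. We compare

$$\widehat m^{\mathrm{DR}}_i=\int t\,d\widehat F_i(t)\qquad\text{and}\qquad\widehat m^{\mathrm{LS}}_i=(\Pi y)_i$$

under the risk $R_n(\widehat m)=n^{-1}\sum_i\mathbb E(\widehat m_i-m(i/n))^2$.

The covariance, variance and correlation of the indicators under $P_x$ are

$$c_x(s,t)=F_x(s\wedge t)-F_x(s)F_x(t),\quad v_x(t)=c_x(t,t),\quad \rho_x(s,t)=\frac{c_x(s,t)}{\sqrt{v_x(s)v_x(t)}}\in[0,1],$$

with $0/0=0$. Let $b_x(t)=\partial_xS(x,t)$. This derivative exists for almost every $(x,t)$ by monotonicity, and we set it to zero elsewhere.

Let $\mathbb K$ be a two-sided Kiefer process, that is, a continuous centered Gaussian process on $\mathbb R\times[0,1]$ with

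$$\mathbb E\,\mathbb K(u,a)\mathbb K(u',a')=1_{\{uu'>0\}}(|u|\wedge|u'|)(a\wedge a'-aa').$$

Define $Z_x(t)=\mathcal S\big(\mathbb K(\cdot,F_x(t)),b_x(t)\big)$ and

$$V_{\mathrm{DR}}(x)=\mathbb E\Big(\int Z_x(t)\,dt\Big)^2,\qquad V_{\mathrm{LS}}(x)=\gamma\big(\sigma^2(x)m'(x)\big)^{2/3}.$$

**Theorem 1.** *Suppose that Assumption 1 holds and $A:=\sup_x\int t^2dP_x(t)<\infty$. For almost every $x$, we have $\int\|Z_x(t)\|_2\,dt<\infty$ and, with $i=\lceil nx\rceil$,*

$$n^{1/3}\big(\widehat m^{\mathrm{DR}}_i-m(i/n)\big)\Rightarrow_2\int Z_x(t)\,dt.\tag{3}$$

*Furthermore, $R_n(\widehat m^{\mathrm{DR}})\le CAn^{-2/3}$ for all $n$ and a universal $C$, and*

$$n^{2/3}R_n(\widehat m^{\mathrm{DR}})\to\int_0^1V_{\mathrm{DR}}(x)\,dx,\qquad n^{2/3}R_n(\widehat m^{\mathrm{LS}})\to\int_0^1V_{\mathrm{LS}}(x)\,dx.\tag{4}$$

*Finally, with finite first moments in place of $A<\infty$,*

$$n^{2/3}\,\mathbb E\Big(\frac1n\sum_{i=1}^n\mathrm{CRPS}(\widehat F_i,F_{i/n})\Big)\to\gamma\int_0^1\!\!\int\big(v_x(t)b_x(t)\big)^{2/3}dt\,dx<\infty.\tag{5}$$

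Theorem 1 allows atoms in the response, as well as jumps and singular components in the regression function.

### 3.2 Efficiency Bounds

We now state the main result.

**Theorem 2.** *Suppose that Assumption 1 holds and $A<\infty$. For almost every $x$,*

$$V_{\mathrm{DR}}(x)\le\gamma\,\sigma^{4/3}(x)\Big(\iint\rho_x(s,t)\,b_x(s)b_x(t)\,ds\,dt\Big)^{1/3}\le V_{\mathrm{LS}}(x).\tag{6}$$

*Moreover, $V_{\mathrm{DR}}(x)<V_{\mathrm{LS}}(x)$ at almost every $x$ where $m'(x)>0$ and the support of $P_x$ has at least three points.*

The exception for two points is necessary, since the estimators coincide for binary responses.

The theorem also covers every monotone transformation of the response. If $g$ is nondecreasing, then $\int g\,d\widehat F_i$ is the fitted mean for the data $g(y_1),\ldots,g(y_n)$. Thus a single distributional fit is asymptotically at least as good as the isotonic regression of $g(y)$, for every such $g$ with finite second moments.

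#### 3.2.1 Location Models

In a location model, the double integral in (6) has a bound that does not depend on the error law.

**Corollary 1.** *Let $y_i=m(i/n)+\varepsilon_i$, where $m$ is nondecreasing and the errors are i.i.d. with mean zero and finite variance. For almost every $x$,*

$$V_{\mathrm{DR}}(x)\le\Big(\frac{\pi^2}{4}-2\Big)^{1/3}V_{\mathrm{LS}}(x).$$

*In particular, if the errors are nondegenerate and $m'>0$ on a set of positive measure, then*

$$\lim_{n\to\infty}\frac{R_n(\widehat m^{\mathrm{DR}})}{R_n(\widehat m^{\mathrm{LS}})}\le\Big(\frac{\pi^2}{4}-2\Big)^{1/3}<0.777.$$

*This limit is zero if the error law is singular with respect to Lebesgue measure.*

Asymptotically, least squares therefore needs at least $(\pi^2/4-2)^{-1/2}>1.46$ times as many observations to reach the same risk.

#### 3.2.2 Constant Signals

Theorem 2 concerns the leading term of the risk in a fixed model. It does not extend to domination at every sample size, because the order is reversed at constant signals.

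**Proposition 1.** *For every $y\in\mathbb R^n$ and every constant vector $\theta$, we have $\|\widehat m^{\mathrm{LS}}-\theta\|\le\|\widehat m^{\mathrm{DR}}-\theta\|$.*

At a constant signal both limits in (4) are zero, so there is no conflict with Theorem 2. The uniform bound in Theorem 1 shows that the fitted mean retains the worst-case rate $n^{-2/3}$.

### 3.3 Risk Bounds for Heavy Tails

Let $\mathcal P_q$ consist of the families that satisfy Assumption 1 and $\sup_x\int|t|^qdP_x(t)\le1$. Since variances may be infinite, we use the risk $L_n(\widehat m)=n^{-1}\sum_i\mathbb E|\widehat m_i-m(i/n)|$.

**Theorem 3.** *Let $1<q<2$. If $q\ne3/2$, then*

$$\sup_{\mathcal P_q}L_n(\widehat m^{\mathrm{DR}})\asymp\inf_{\widehat m}\sup_{\mathcal P_q}L_n(\widehat m)\asymp n^{-1/3}+n^{-(q-1)/q}.$$

*If $q=3/2$, both quantities lie between constant multiples of $n^{-1/3}$ and $n^{-1/3}\log(en)$. In all cases,*

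$$\sup_{\mathcal P_q}L_n(\widehat m^{\mathrm{LS}})\gtrsim n^{-(q-1)/(2q-1)}.$$

*The implicit constants depend only on $q$.*

The exponent $(q-1)/(2q-1)$ is smaller than both $1/3$ and $(q-1)/q$. For example, at $q=5/3$ the fitted mean has rate $n^{-1/3}$, while least squares can be as slow as $n^{-2/7}$.

### 3.4 Trend Filtering

The penalized trend filtering estimator based on first differences is the fused lasso,

$$\Pi_\lambda z=\arg\min_\theta\Big\{\tfrac12\|z-\theta\|^2+\lambda\sum_l|\theta_{l+1}-\theta_l|\Big\}.$$

Its two estimates of the mean are $\Pi_\lambda y$ and $\widehat m^{\lambda}_i=\int\big((\Pi_\lambda z(t))_i-1_{\{t<0\}}\big)dt$.

**Theorem 4.** *Suppose that $\sup_x\int|t|^rdP_x(t)<\infty$ for every $r$, and that Assumption 1 holds for $x$ restricted to a closed interval $J$. Let $\lambda=n^\kappa$ with $1/3<\kappa<2/3$. For almost every $x\in J$, with $i=\lceil nx\rceil$,*

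$$n^{2/3}\,\mathbb E\big(\widehat m_i^{\lambda}-m(i/n)\big)^2\to V_{\mathrm{DR}}(x),\qquad n^{2/3}\,\mathbb E\big((\Pi_\lambda y)_i-m(i/n)\big)^2\to V_{\mathrm{LS}}(x).$$

The pointwise bounds in Theorem 2 and Corollary 1 are local in $x$, so they apply on $J$. Decreasing stretches are handled by changing the sign of $y$. In particular, the factor $0.777$ holds at almost every point of a piecewise monotone signal observed with Gaussian errors.

The local agreement between the fused lasso and isotonic regression goes back to [16]. Our proof uses a pointwise bound in the spirit of [6] to control all thresholds together.

## 4 Conclusion

Under stochastic monotonicity, integrating the fitted distribution estimates the mean at least as efficiently as isotonic least squares. In location models the improvement is by at least a universal factor, and with heavy tails it changes the worst-case rate.

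We do not claim that the constant in Corollary 1 is sharp. Computing $V_{\mathrm{DR}}$ requires the covariance of convex minorant slopes driven by correlated Brownian motions. Comparisons for higher-order trend filtering and for multivariate covariates also remain open.

## References

[1] J. Abrevaya. Isotonic quantile regression: asymptotics and bootstrap. *Sankhyā*, 2005.

[2] M. Banerjee, C. Durot and B. Sen. Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Ann. Statist.*, 2019.

[3] Y. Baraud. Isotonic least squares is robust to heteroscedasticity, unimodal least squares is not. arXiv:2611.17082, 2026.

[4] M. Bladt, A. Henzi, B. van den Heuvel and J. Ziegel. Survival isotonic distributional regression. arXiv:2608.02914, 2026.

[5] H. D. Brunk. Estimation of isotonic regression. In *Nonparametric Techniques in Statistical Inference*, 1970.

[6] S. Chatterjee. Minmax trend filtering. arXiv preprint, 2024.

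[7] H. Chernoff and I. R. Savage. Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.*, 1958.

[8] C. Durot. On the $L_p$-error of monotonicity constrained estimators. *Ann. Statist.*, 2007.

[9] H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.*, 1941.

[10] P. Groeneboom and G. Jongbloed. *Nonparametric Estimation under Shape Constraints*. Cambridge University Press, 2014.

[11] A. Henzi, J. Ziegel and T. Gneiting. Isotonic distributional regression. *J. R. Stat. Soc. B*, 2021.

[12] E. Imani and M. White. Improving regression performance with distributional losses. *ICML*, 2018.

[13] J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.*, 1990.

[14] L. Kunkel, M. Trabs and T. Gneiting. Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385, 2026.

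[15] C. M. Madrid Padilla, O. H. Madrid Padilla and S. Chatterjee. Risk bounds for distributional regression. arXiv:2505.09075, 2025.

[16] E. Mammen and S. van de Geer. Locally adaptive regression splines. *Ann. Statist.*, 1997.

[17] A. Mösching and L. Dümbgen. Monotone least squares and isotonic quantiles. *Electron. J. Stat.*, 2020.

[18] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[19] J. Ren, C. M. Madrid Padilla and O. H. Madrid Padilla. Distributional regression for arbitrary response variables using ReLU neural networks. arXiv:2610.16142, 2026.

[20] C.-H. Zhang. Risk bounds in isotonic regression. *Ann. Statist.*, 2002.

[21] H. Zou and M. Yuan. Composite quantile regression and the oracle model selection theory. *Ann. Statist.*, 2008.

## A Proofs

The proofs use Lemmas 1–3 in Section A.7. Throughout, let

$$d_i=\min\{i,n+1-i\},\qquad e_i(t)=(\Pi z(t))_i-S(i/n,t),\qquad p(t)=\min\{S(1,t),\,1-S(0,t)\}.$$

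Then $\widehat m_i^{\mathrm{DR}}-m(i/n)=\int e_i(t)\,dt$. Both $\mathrm{Var}\,z_i(t)$ and $S(1,t)-S(0,t)$ are at most $p(t)$.

### A.1 Proof of Theorem 1

By scaling, assume $A\le1$. Then $p(t)\le1\wedge t^{-2}$. Write $i=\lceil nx\rceil$.

**Step 1: an integrable envelope.** Let $M(x,t)$ be the maximal function of $S(\cdot,t)$ defined in Lemma 1(c). Set $D(x,t)=C(p(t)M(x,t))^{1/3}$ with $C\ge\sqrt\gamma$ large enough. The lemma gives

$$n^{1/3}\|e_i(t)\|_2\le D(x,t)+Cn^{1/3}\sqrt{p(t)/d_i},\qquad\int_0^1D(x,t)^2dx\le Cp(t)^{4/3}.\tag{7}$$

By Minkowski's inequality, $\bar D(x)=\int D(x,t)\,dt$ has $L_2(0,1)$ norm at most $C\int p^{2/3}\le C$.

The second term in (7) need not be integrable in $t$, so we treat $|t|>n$ separately. By (1),

$$0\le(\Pi z(t))_i\le\max_{j\le i}\bar z_{j:n}(t)\le\sum_lw_lz_l(t),\qquad w_l=\frac1{n+1-\min\{i,l\}}.$$

Here $\sum_lw_l\le\log(en)$ and $\sum_lw_l^2\le2/d_i$. The variables $\int_n^\infty z_l(t)\,dt=(y_l-n)_+$ are independent, with means at most $1/n$ and variances at most one. Hence

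$$\Big\|\int_n^\infty e_i(t)\,dt\Big\|_2\le\frac{\log(en)+1}{n}+\sqrt{2/d_i}.$$

The lower tail is symmetric. Since $\int_{-n}^n\sqrt p\le2\log(en)$, we obtain, for $0\le T\le n$,

$$n^{1/3}\Big\|\int_{|t|>T}e_i(t)\,dt\Big\|_2\le\int_{|t|>T}D(x,t)\,dt+r_n(x),\qquad r_n(x)=\frac{Cn^{1/3}\log(en)}{\sqrt{d_i}}.\tag{8}$$

Note that $r_n(x)\to0$ for $x\in(0,1)$, and $\int_0^1r_n^2\le Cn^{-1/3}\log^3(en)$.

**Step 2: the pointwise limit.** By Fubini's theorem, for almost every $x$ we have $\bar D(x)<\infty$, and $S(\cdot,t)$ is differentiable at $x$ for almost every $t$. Fix such an $x\in(0,1)$. Since $v_x(t)\le p(t)$ and $b_x(t)\le M(x,t)$, equation (2) gives $\|Z_x(t)\|_2\le D(x,t)$.

Fix $T$, and put $\omega(t)=D(x,t)+1$ and $\Omega=\int_{-T}^T\omega$. Draw $\tau_1,\ldots,\tau_N$ from the density $\omega/\Omega$ on $[-T,T]$, independently of each other and of everything else. Any measurable process with $\|X(t)\|_2\le\omega(t)$ satisfies

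$$\mathbb E\Big(\int_{-T}^TX(t)\,dt-\frac\Omega N\sum_{j=1}^N\frac{X(\tau_j)}{\omega(\tau_j)}\Big)^2\le\frac{\Omega^2}N.\tag{9}$$

This applies to $X=Z_x$ and, by (7), to $X=n^{1/3}e_i$ for all large $n$.

Conditionally on the $\tau_j$, Lemma 2 shows that the weighted average in (9) for $n^{1/3}e_i$ converges in the sense $\Rightarrow_2$ to that for $Z_x$. The conditional second moments are at most $\Omega^2$, so dominated convergence removes the conditioning. Combine this with (8), (9) and the triangle inequality for the Wasserstein distance. Letting $n$, then $N$, then $T$ tend to infinity proves (3).

**Step 3: integration over $x$.** We have $n^{2/3}R_n(\widehat m^{\mathrm{DR}})=\int_0^1f_n^2$, where $f_n(x)=n^{1/3}\|\int e_i(t)\,dt\|_2$. By (8) with $T=0$, $f_n\le\bar D+r_n$. This proves the uniform risk bound and shows that $(f_n^2)$ is uniformly integrable. The first limit in (4) now follows from (3).

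For least squares, Lemma 2 with $g(y)=y$ and equation (2) give the pointwise limit $V_{\mathrm{LS}}(x)$. Lemma 1(c) with $\theta=m$ gives an envelope of the same form. This proves the second limit.

The left side of (5) equals $\iint n^{2/3}\|e_i(t)\|_2^2\,dt\,dx$. By Lemma 2, its integrand converges almost everywhere to $\gamma(v_xb_x)^{2/3}$. Finite first moments give $\int p<\infty$. The bounds in (7) require no moments, and they show that $D\in L_2(dx\,dt)$, while the remainder in (7) has squared norm at most $Cn^{-1/3}\log(en)\int p\to0$. Generalized dominated convergence gives (5). ∎

### A.2 Proof of Theorem 2

Fix $x$ as in Step 2 above, with $m$ differentiable at $x$, and drop it from the notation. Since $m(x+h)-m(x)=\int(S(x+h,t)-S(x,t))\,dt$, Fatou's lemma gives the first of the relations

$$\int b(t)\,dt\le m',\qquad\iint c(s,t)\,ds\,dt=\sigma^2.\tag{10}$$

The second is Hoeffding's identity. It follows by taking the variance of $y=\int(1_{\{y>t\}}-1_{\{t<0\}})\,dt$.

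The variables $Z(s)$ and $Z(t)$ are centered functionals of two Brownian motions with correlation $\rho(s,t)$. By Lemma 3 and (2),

$$\mathbb EZ(s)Z(t)\le\gamma\,\rho(s,t)\big(v(s)v(t)\,b(s)b(t)\big)^{1/3}=\gamma\,c(s,t)^{2/3}\big(\rho(s,t)\,b(s)b(t)\big)^{1/3}.\tag{11}$$

If $v(s)v(t)=0$, all three expressions vanish. Integrate (11) and apply Hölder's inequality with exponents $3/2$ and $3$:

$$V_{\mathrm{DR}}\le\gamma\Big(\iint c\Big)^{2/3}\Big(\iint\rho(s,t)\,b(s)b(t)\,ds\,dt\Big)^{1/3}.$$

Together with (10) and $\rho\le1$, this proves (6).

For strictness, place $\rho$ in the other factor of Hölder's inequality:

$$V_{\mathrm{DR}}\le\gamma\Big(\iint\rho^{1/2}c\Big)^{2/3}(m')^{2/3}.$$

Suppose that $a_1<a_2<a_3$ are support points. For $s\in(a_1,a_2)$ and $t\in(a_2,a_3)$ we have $0<F(s)<F(t)<1$. On this rectangle $c>0$ and $\rho<1$, so $\iint\rho^{1/2}c<\sigma^2$. ∎

### A.3 Proof of Corollary 1

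Let $G$ be the error distribution function and $G'$ its almost everywhere derivative. Wherever $m'(x)$ exists, the chain rule gives $b_x(t)=m'(x)G'(t-m(x))$ for almost every $t$. Thus (6) yields $V_{\mathrm{DR}}(x)\le I^{1/3}V_{\mathrm{LS}}(x)$, where

$$I=\iint\varrho(G(s),G(t))\,G'(s)G'(t)\,ds\,dt.$$

Here $\varrho$ is symmetric, vanishes on the boundary of the unit square, and satisfies

$$\varrho(a,a')=\sqrt{\frac{a(1-a')}{a'(1-a)}}\qquad\text{for }0<a\le a'<1.$$

If the error law is singular, then $I=0$.

In general, the image of $G'(t)\,dt$ under $G$ is dominated by Lebesgue measure. Indeed, $\{t:a\le G(t)\le a'\}$ is an interval over which $G'$ integrates to at most $a'-a$. Substituting $a=\sin^2\alpha$ and $a'=\sin^2\beta$, we find

$$\begin{aligned}I&\le2\int_0^1\sqrt{\frac{1-a'}{a'}}\int_0^{a'}\sqrt{\frac a{1-a}}\,da\,da'\\&=4\int_0^{\pi/2}\cos^2\beta\,(\beta-\sin\beta\cos\beta)\,d\beta=4\Big(\frac{\pi^2}{16}-\frac14-\frac14\Big)=\frac{\pi^2}4-2.\end{aligned}$$

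The statement about risks follows from (4). ∎

### A.4 Proof of Proposition 1

Each residual $z(t)-\Pi z(t)$ lies in the polar cone $K^\circ$. Integrating over $t$ gives $y-\widehat m^{\mathrm{DR}}\in K^\circ$. Since $\Pi$ commutes with the addition of constant vectors, Moreau's decomposition gives

$$\|\Pi y-\theta\|=\|\Pi(y-\theta)\|=\mathrm{dist}(y-\theta,K^\circ)\le\|\widehat m^{\mathrm{DR}}-\theta\|.\qquad∎$$

### A.5 Proof of Theorem 3

**Upper bound.** Fix $t$ and write $p=p(t)$. The coordinates of $\Pi z(t)$ lie in $[0,1]$ and have the same sum as those of $z(t)$. Hence $n^{-1}\sum_i\mathbb E|e_i(t)|\le2p$.

If $np\ge1$, set $h=\lfloor(n^2/p)^{1/3}\rfloor$ and apply Lemma 1(b) at each $i$ with bandwidth $\min\{h,d_i-1\}$. The deterministic terms sum to at most $2hp$, so

$$\frac1n\sum_i\mathbb E|e_i(t)|\le\frac{2hp}n+C\sqrt{\frac p{h+1}}+C\sqrt{\frac pn}\le C\Big(\frac{p^2}n\Big)^{1/3}.$$

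If $np<1$, then $p\le(p^2/n)^{1/3}$. In both cases the average error is at most $C\min\{p,(p^2/n)^{1/3}\}$. Since $p(t)\le1\wedge|t|^{-q}$,

$$L_n(\widehat m^{\mathrm{DR}})\lesssim n^{-1/3}\Big(1+\int_1^{n^{1/q}}t^{-2q/3}dt\Big)+\int_{n^{1/q}}^\infty t^{-q}dt.$$

This gives the stated upper bounds.

**Minimax lower bounds.** Compare the families $P_x\equiv\delta_0$ and $P_x\equiv(1-\frac1{2n})\delta_0+\frac1{2n}\delta_{(2n)^{1/q}}$. The laws of the two samples are within total variation distance $1/2$, and the means differ by $(2n)^{-(q-1)/q}$. Le Cam's two-point bound gives the rate $n^{-(q-1)/q}$.

Next, split $[0,1]$ into $k=\lceil n^{1/3}\rceil$ equal intervals. For $\beta\in\{0,1\}^k$, use Bernoulli responses with mean $\frac14+\frac{2j-2+\beta_j}{4k}$ on the $j$th interval. These families belong to $\mathcal P_q$. Changing one bit gives Kullback–Leibler divergence at most $C(n/k+1)/k^2\le C$. Assouad's lemma gives the rate $1/k\asymp n^{-1/3}$.

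**Least squares.** Set $L=\lceil(128n)^{q/(2q-1)}\rceil$ and $H=L^{1/q}/2$. Let $y_i=i/(2n)+H\eta_i$, where the $\eta_l$, indexed by all integers, are independent Bernoulli variables with mean $1/L$. This model belongs to $\mathcal P_q$.

Fix $i$ and let $Y_l=\eta_{i-l+1}+\cdots+\eta_i$. We have $\mathbb P(Y_L=0)\ge1/4$, and Markov's inequality gives

$$\sum_{j\ge0}\mathbb P\big(Y_{2^{j+1}L}>32\cdot4^j\big)\le\frac18.$$

So, with probability at least $1/8$, we have $Y_l=0$ for $l\le L$ and $Y_l\le32l^2/L^2$ for $l>L$. Since $L^{2-1/q}\ge128n$, this event implies $HY_l/l\le(l-1)/(4n)$ for every $l\ge1$. By (1), on this event

$$(\Pi y)_i\le\max_{l\le i}\Big\{\frac i{2n}-\frac{l-1}{4n}+\frac{HY_l}l\Big\}\le\frac i{2n}=m(i/n)-\frac HL.$$

Therefore $L_n(\widehat m^{\mathrm{LS}})\ge H/(8L)\gtrsim n^{-(q-1)/(2q-1)}$. ∎

### A.6 Proof of Theorem 4

Let $l_0,\ldots,l_1$ be the indices with $l/n\in J$. In this proof, $\Pi$, $d_i$, $p$ and $M$ are defined relative to these indices and to $J$. Lemmas 1 and 2 apply on $J$ with the same proofs. Fix an interior point $x$ as in Section A.2. We show that (7), (8) and Lemma 2 remain valid for $\Pi_\lambda$, up to negligible terms.

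**A deterministic bound.** Let $z$ be either $y$ or $z(t)$. Write $\theta=\mathbb Ez$, $\xi=z-\theta$ and $\widehat\theta=\Pi_\lambda z$. By the optimality conditions, the sums $s_k=\sum_{l\le k}(\widehat\theta_l-z_l)$ satisfy $|s_k|\le\lambda$. They equal $\lambda\,\mathrm{sign}(\widehat\theta_{k+1}-\widehat\theta_k)$ wherever the fit jumps.

Fix $k\in[i,l_1]$. Let $[j,j']$ be the largest subinterval of $[l_0,k]$ that contains $i$ and on which $\widehat\theta\ge\widehat\theta_i$. Then

$$\widehat\theta_i\le\bar z_{j:j'}+\frac{s_{j'}-s_{j-1}}{j'-j+1}.$$

If $j>l_0$ then $s_{j-1}=\lambda$, and if $j'<k$ then $s_{j'}=-\lambda$. Consequently $\widehat\theta_i\le\max\{T_1,T_2,T_3\}$, where

$$T_1=\max_j\bar z_{j:k},\qquad T_2=\max_{j,j'}\Big\{\bar z_{j:j'}-\frac{2\lambda}{j'-j+1}\Big\},\qquad T_3=\max_{j'}\bar z_{l_0:j'}+\frac{2\lambda}{i-l_0+1},$$

and the maxima run over $l_0\le j\le i\le j'\le k$. A symmetric lower bound follows by reversing signs and indices.

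**The envelope.** Let $\Xi=\max_I|I|^{-1/2}|\sum_{l\in I}\xi_l|$, where $I$ ranges over index intervals. There are at most $n^2$ of these, so the Marcinkiewicz–Zygmund inequality gives $\|\Xi\|_r\le C_rn^{2/r}$ for all $r\ge2$. Also, $\Xi/\sqrt l-2\lambda/l\le\Xi^2/(8\lambda)$ for all $l\geq1$.

Taking $k=i+h$ above, and using the symmetric lower bound, shows that Lemma 1(b) holds for $\Pi_\lambda$ with the additional term

$$\Delta=\frac{\Xi^2}{8\lambda}+C\Big(\frac{\Xi}{\sqrt n}+\frac\lambda n\Big).$$

Because $1/3<\kappa<2/3$, we have $\|\Delta\|_2\le Cn^{-1/3-\delta}$ for some $\delta>0$, uniformly in $t$. Thus (7) holds with an additional $Cn^{-\delta}$, whose integral over $|t|\le n^{\delta/2}$ tends to zero.

For the remaining thresholds, use $\min_lz_l\le\widehat\theta_i\le\max_lz_l$. Their integrated absolute error is at most

$$2\big(\max_l|y_l|-n^{\delta/2}\big)_++\int_{|t|>n^{\delta/2}}p(t)\,dt.$$

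This is $O(1/n)$ in $L_2$ by the moment assumption. Hence (8) holds for each fixed $T$, with a remainder tending to zero.

**The local limit.** In Lemma 2, uniform integrability and the case $b=0$ use only Lemma 1(b), so they carry over. For $b>0$ we show that $\mathbb P(\widehat\theta_i=(\Pi z)_i)\to1$.

Use $X_n$ and $\zeta_n$ from the proof of Lemma 2, and let $G_n(u)=X_n(u)-\zeta_nu$. By (12), $G_n$ has a global minimizer $u^*=(k-i)n^{-2/3}\ge0$. Since $\zeta_n=O_{\mathbb P}(1)$, (13) gives $u^*=O_{\mathbb P}(1)$. Therefore

$$\max_{0\le u\le u^*}G_n(u)-G_n(u^*)=O_{\mathbb P}(1).$$

For $j\le i\le j'\le k$, the sum $\sum_{l=j}^{j'}(z_l-(\Pi z)_i)$ is $n^{1/3}$ times an increment of $G_n$ that ends in $[0,u^*]$. It is nonpositive when $j'=k$, and it is uniformly bounded above by $O_{\mathbb P}(n^{1/3})=o_{\mathbb P}(\lambda)$. So, for this $k$, both $T_1$ and $T_2$ are at most $(\Pi z)_i$ with probability tending to one.

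Finally, $T_3$ converges in probability to the average of the mean function over $[\min J,x]$. Since $b>0$, this average is strictly below the value at $x$, which is the limit of $(\Pi z)_i$. Hence $\widehat\theta_i\le(\Pi z)_i$ with probability tending to one, and the reverse inequality is symmetric.

Lemma 2 therefore holds for $\Pi_\lambda$. Taking $g(y)=y$ gives the second limit of the theorem, and Step 2 of Section A.1 gives the first. ∎

### A.7 Auxiliary Lemmas

**Lemma 1.** *Let the $\xi_l$ be independent and centered, with $\|\xi_l\|_r\le s$ for some $r\ge2$. Let $\theta:[0,1]\to\mathbb R$ be nondecreasing, and put $\theta_l=\theta(l/n)$ and $z_l=\theta_l+\xi_l$.*

*(a) For $k\ge1$, we have $\big\|\sup_{l\ge k}|\xi_1+\cdots+\xi_l|/l\big\|_r\le C_rs/\sqrt k$.*

*(b) For integers $0\le h<d_i$,*

$$|(\Pi z)_i-\theta_i|\le\theta_{i+h}-\theta_{i-h}+N_h,\qquad N_h=\max_{j\le i}|\bar\xi_{j:i+h}|+\max_{k\ge i}|\bar\xi_{i-h:k}|,$$

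*and $\|N_h\|_r\le C_rs/\sqrt{h+1}$.*

*(c) Let $M(x)=\sup_{x'\ne x}|\theta(x')-\theta(x)|/|x'-x|$. For $x\in(0,1)$ and $i=\lceil nx\rceil$,*

$$\|(\Pi z)_i-\theta_i\|_2\le C\Big(\frac{s^2M(x)}n\Big)^{1/3}+\frac{Cs}{\sqrt{d_i}}.$$

*Moreover, $\int_0^1M^{2/3}\le C(\theta(1)-\theta(0))^{2/3}$.*

*Proof.* For (a), the Doob and Marcinkiewicz–Zygmund inequalities bound the $L_r$ norm of the maximum over $2^jk\le l<2^{j+1}k$ by $C_rs(2^jk)^{-1/2}$. Sum over $j\ge0$.

For (b), take $k=i+h$ in the first formula of (1) and $j=i-h$ in the second, and then apply (a).

For (c), note that $\theta_{i+h}-\theta_{i-h}\le2hM(x)/n$. Apply (b) with $h=\min\{\lfloor(ns/M(x))^{2/3}\rfloor,d_i-1\}$, read as $d_i-1$ if $M(x)=0$. The Hardy–Littlewood weak-type inequality bounds the measure of $\{M>a\}$ by $\min\{1,C(\theta(1)-\theta(0))/a\}$. Integrating against $\frac23a^{-1/3}da$ gives the last claim. ∎

By monotonicity, the supremum defining $M$ can be restricted to rational $x'$. The function $M(x,t)$ in Section A.1 is therefore jointly measurable.

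**Lemma 2.** *Suppose that Assumption 1 holds. Let $g_1,\ldots,g_N$ be nondecreasing and square integrable under $P_0$ and $P_1$. Suppose that each $\theta^{(j)}(x')=\int g_j\,dP_{x'}$ has a finite derivative $b_j$ at $x\in(0,1)$. Then, with $i=\lceil nx\rceil$,*

$$\Big(n^{1/3}\big[(\Pi g_j(y))_i-\theta^{(j)}(i/n)\big]\Big)_{j\le N}\Rightarrow_2\big(\mathcal S(W_j,b_j)\big)_{j\le N},$$

*where $(W_j)$ is a two-sided Brownian motion whose covariance matrix is that of $(g_j)$ under $P_x$.*

*Proof.* Write $y_l=Q_{l/n}(U_l)$, where the $U_l$ are independent uniforms and $Q_{x'}$ is the quantile function of $P_{x'}$. For one coordinate, drop the index $j$, and put $z=g(y)$ and $\zeta_n=n^{1/3}((\Pi z)_i-\theta_i)$.

The variables $g(Q_{x'}(U))$ increase with $x'$, so they have a common square integrable envelope. Moreover,

$$\mathbb E|g(Q_{x'}(U))-g(Q_x(U))|=|\theta(x')-\theta(x)|.$$

Hence they are continuous in $L_2$ at $x'=x$.

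*Uniform integrability.* Apply Lemma 1(b) with $h=\lceil n^{2/3}\rceil$. The deterministic term is $O(n^{-1/3})$. Split each $z_l$ according to whether $|z_l|\le L$, and center both parts. The contribution of the bounded parts to $n^{1/3}N_h$ is bounded in $L_4$. The contribution of the remaining parts tends to zero in $L_2$ as $L\to\infty$, uniformly in $n$. So $(\zeta_n^2)$ is uniformly integrable, and it suffices to prove convergence in distribution.

*The case $b=0$.* Taking $h=\lceil Rn^{2/3}\rceil$ gives $\limsup_n\|\zeta_n\|_2\le C/\sqrt R$ for every $R$. Thus $\zeta_n\to0$.

*The case $b>0$.* On the grid $u=(k-i)n^{-2/3}$, $0\le k\le n$, define

$$X_n(u)=n^{-1/3}\Big(\sum_{l\le k}(z_l-\theta_i)-\sum_{l\le i}(z_l-\theta_i)\Big),$$

and interpolate linearly. The first formula in (1) gives the switch relation

$$\zeta_n\le a\iff X_n(u)-au\text{ has a global minimizer }u\ge0\text{ on the grid}.\tag{12}$$

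The function $\mathbb EX_n$ is convex, vanishes at zero, and converges to $bu^2/2$ locally uniformly. Replacing $g(Q_{l/n}(U_l))$ by $g(Q_x(U_l))$ changes $X_n-\mathbb EX_n$ by $o_{\mathbb P}(1)$ on compact sets, by Doob's inequality and the $L_2$ continuity above. The multivariate Donsker theorem therefore shows that $X_n$ converges in distribution to $W(u)+bu^2/2$, locally uniformly and jointly over all coordinates.

For fixed $R$ and large $n$, convexity gives $\mathbb EX_n(u)\ge bR|u|/4$ when $|u|\ge R$. By Lemma 1(a), with probability at least $1-C/R$,

$$X_n(u)\ge(bR/4-1)|u|\quad\text{at all grid points with }|u|\ge R.\tag{13}$$

Since $X_n(0)=0$, the minimizers in (12) are tight. By the argmin continuous mapping theorem [13], they converge jointly to the unique minimizers of $W_j(u)+b_ju^2/2-a_ju$. For $a_j\ne0$, each limiting minimizer is almost surely nonzero. Up to a null set, it is positive exactly when $\mathcal S(W_j,b_j)\le a_j$. Thus (12) gives convergence of the joint distribution functions at all points with nonzero coordinates, which completes the proof. ∎

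**Lemma 3 (Gebelein's inequality).** *Let $(B,B')$ be a two-dimensional two-sided Brownian motion with unit variances and correlation $\rho\in[0,1]$. If $\Phi(B)$ and $\Psi(B')$ are centered and square integrable, then*

$$\mathbb E\,\Phi(B)\Psi(B')\le\rho\,\|\Phi(B)\|_2\,\|\Psi(B')\|_2.$$

*Proof.* Let $\Phi_k$ and $\Psi_k$ be the components in the $k$th Wiener chaos. Mehler's formula [18, Section 1.4.1] gives

$$\mathbb E\,\Phi(B)\Psi(B')=\sum_{k\ge1}\rho^k\,\mathbb E\,\Phi_k(B)\Psi_k(B).$$

The claim follows from $\rho^k\le\rho$ and the Cauchy–Schwarz inequality. ∎
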